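# Optimal Sensor Gains for Minimum-Information Estimation Can Spell Any Binary Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stable scalar Gauss–Markov source, Zinage, Tanaka and Ugrinovskii proved that the sensor gain minimizing a weighted sum of mean-square error and mutual information switches at most twice, whatever the horizon. We show how far this fails for vector sources. We give one explicit stable four-dimensional source and one weight with the following property. For every infinite binary sequence there is an initial covariance such that, on every sufficiently long horizon $T$, every optimal gain begins with a train of pulses whose spacings spell the first $\lfloor\kappa T\rfloor$ bits. Here $\kappa>0$ is a constant. Thus one source produces at least linearly many switches and exponentially many switching patterns. We also construct a stable planar source whose optimal gains alternate $\Omega(T)$ times between saturated and unsaturated values. In both examples the weight is tuned to a threshold and the switching takes place near a steady state. In the first, the pulse heights decay exponentially.

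## I. Introduction

In this paper, we ask how complicated the best schedule for a linear sensor can be when information has a price. A Gauss–Markov process is observed in white noise through an adjustable gain and estimated by the Kalman–Bucy filter. The designer pays for the mean-square error and for the mutual information carried by the observation.

The question matters for anyone who wants to tabulate optimal schedules. For a stable scalar source, Zinage, Tanaka and Ugrinovskii [1] showed that the optimal gain is piecewise constant with at most two discontinuities. They also sorted all initial conditions and horizons into eleven subcases. They left vector sources and the infinite horizon open. One could hope for a similar finite description in each dimension.

In the literature, the two-switch theorem is extended to other gain bounds in [2], again for scalar sources. Constant gains for vector sources are designed by semidefinite programming in [2], [3]. For sensor scheduling without an information cost, periodic schedules approach the optimal average cost [4], [5], and scalar discrete-time problems with costly observations have threshold solutions [6]. Chaotic optimal trajectories are known in other problems, notably in discounted growth models [7] and near second-order singular extremals [8]. The latter work, where a convex problem carries shift dynamics as its state shrinks to a point, is the closest in spirit to ours. We know of no earlier example for the problem of [1] with an unbounded number of switches.

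*Main contributions:* We construct two examples.

- For one four-dimensional source, every binary sequence is written in the on/off pattern of the optimal gain for a suitable initial covariance (Theorem 1). A horizon $T$ displays $\Omega(T)$ bits, and the overtaking optimal gain on the infinite horizon displays all of them. A classification by switching pattern therefore needs $2^{\Omega(T)}$ subcases.
- For one planar source and one initial covariance, the optimal gain alternates $\Omega(T)$ times between saturated and unsaturated values (Theorem 2). A horizon-independent bound on switching thus fails already in dimension two.

Both examples use a threshold value of the weight, and the switching takes place near a steady state. They concern the structure of exact optimizers, and we do not claim that simple gains have a much higher cost.

Three ingredients are borrowed. The convex form of the information cost is the time-varying version of an identity in [3]. Our comparison of trajectories follows the usual convexity argument for overtaking optimality [9]. Pinning pulses to a lattice by deep wells is an instance of the anti-integrable limit [10].

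Section II states the problem, and Section III develops the optimality conditions. Sections IV and V treat the two examples, and Section VI concludes.

*Notation:* The vectors $e_i$ form the standard basis. The letters $C,c$ denote positive constants that may change from line to line. They never depend on time, the horizon, the control or the binary sequence.

## II. Problem Statement

The source and the sensor are
$$d\mathbf x_t=A\mathbf x_t\,dt+B\,d\mathbf w_t,\qquad d\mathbf y_t=C_t\mathbf x_t\,dt+d\mathbf v_t,$$
where $\mathbf w,\mathbf v$ are independent standard Wiener processes in $\mathbb R^n$ and $\mathbf x_0\sim\mathcal N(0,X_0)$. Put $U_t=C_t^\top C_t$, and let $X_t$ be the filtering error covariance. By Duncan's theorem [11], the mutual information is $\frac12\int_0^T\mathrm{Tr}(U_tX_t)\,dt$. The problem of [1], with weight $\alpha>0$, is
$$
\begin{aligned}
\min_U\quad&\int_0^T\mathrm{Tr}(X_t+\alpha U_tX_t)\,dt\\
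\text{s.t.}\quad&\dot X=AX+XA^\top-XUX+BB^\top,\qquad U\succeq0,\quad\mathrm{Tr}\,U\le1 .
\end{aligned}\tag{1}
$$
Controls are measurable functions, identified if they agree almost everywhere.

It is convenient to specify the examples in other coordinates. Given a Hurwitz matrix $A$ and matrices $W,\Theta\succ0$, consider
$$
\begin{aligned}
\min_U\quad&J_T(U)=\int_0^T\mathrm{Tr}(\Theta X_t+U_tX_t)\,dt\\
\text{s.t.}\quad&\dot X=AX+XA^\top-XUX+W,\qquad U\succeq0,\quad\mathrm{Tr}(\Theta^{-1}U)\le\alpha .
\end{aligned}\tag{2}
$$
Let $S=(\alpha\Theta)^{1/2}$. The substitution $(X,U)\mapsto(SXS,S^{-1}US^{-1})$ turns (2) into (1) for the source
$$(SAS^{-1},\ SW^{1/2}),\tag{3}$$
and multiplies the cost by $\alpha$. This source is stable and its noise matrix is nonsingular. We state the theorems for (1) and prove them for (2). Throughout, $\frac12I\preceq X_0\preceq2I$ in (2).

## III. Optimality Conditions

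### A. The minimum principle

We use the following facts from [1, Sec. III], written for (2). An optimal control exists. For each optimal control, let $P$ solve
$$\dot P=PXU+UXP-PA-A^\top P-\Theta-U,\qquad P_T=0.$$
Then, for almost every $t$, $U_t$ minimizes $\mathrm{Tr}((X_t-X_tP_tX_t)U)$ over the admissible matrices.

Set $Y=X^{-1}$, $Q=Y-P$, $\Lambda=XQX$ and $F=A+WY$. Differentiation gives
$$\dot Y=U-YA-A^\top Y-YWY,\tag{4}$$
$$\dot\Lambda=X\Theta X-W+F\Lambda+\Lambda F^\top,\tag{5}$$
with $\Lambda_T=X_T$, and $U_t$ minimizes $\mathrm{Tr}(\Lambda_tU)$. Given (4), equation (5) is equivalent to
$$\dot Q=\Theta-YWY-QA-A^\top Q+QXU+UXQ.\tag{6}$$

**Lemma 1.** The functions $X$, $Y$, $\dot X$, and the solution of (5) with $\Lambda_T=X_T$, are bounded uniformly over admissible controls and horizons. Moreover:

(i) Two trajectories driven by the same control on $[s,t]$ satisfy $\|X_t-\tilde X_t\|\le Ce^{-c(t-s)}\|X_s-\tilde X_s\|$.

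(ii) Two uniformly bounded solutions of (4)–(5) on $[0,\tau]$, possibly with different admissible controls, satisfy
$$\|\Lambda_t-\tilde\Lambda_t\|\le C\sup_{[0,\tau]}\|X-\tilde X\|+Ce^{-c(\tau-t)}.$$

*Proof.* The matrix $X$ is dominated by the solution with $U=0$, which is bounded. By (4), $\frac d{dt}\mathrm{Tr}\,Y\le C+C\,\mathrm{Tr}\,Y-c(\mathrm{Tr}\,Y)^2$. Hence $X$, $Y$ and $\dot X$ are bounded.

The derivative of $x^\top Yx$ is $-x^\top(U+YWY)x$ along $\dot x=(A-XU)x$, and it is $x^\top(U+YWY)x$ along $\dot x=Fx$. So the first system is uniformly exponentially stable forward in time, and the second is so backward in time.

For a common control, $\Delta=X-\tilde X$ solves $\dot\Delta=(A-XU)\Delta+\Delta(A-\tilde XU)^\top$, which proves (i). Backward variation of constants in (5) gives the bound on $\Lambda$ and (ii). ∎

### B. Comparison with a reference solution

A *reference solution* is a bounded solution $(Y^*,\Lambda^*)$ of (4)–(5) on $[0,\infty)$, with an admissible control $U^*$, such that
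$$\Lambda^*\succeq0,\qquad\Lambda^*U^*=0 .$$
We write $Q^*=Y^*\Lambda^*Y^*$.

**Lemma 2.** Let $U$ be admissible with trajectory $X$, where $X_0$ may differ from $X_0^*$. Put $\Delta=X-X^*$. Then
$$J_\tau(U)-J_\tau(U^*)=\int_0^\tau\mathcal E_t\,dt+\Psi_\tau-\Psi_0,\tag{7}$$
where
$$
\begin{aligned}
\mathcal E&=\mathrm{Tr}\big(W(Y-Y^*)X(Y-Y^*)\big)+\mathrm{Tr}(Q^*XUX)\ \ge\ c\|\Delta\|^2,\\
\Psi&=\mathrm{Tr}(Q^*\Delta)-\log\det X+\log\det X^*.
\end{aligned}
$$
For $\tau\ge1$ we also have $\sup_{[0,\tau]}\|\Delta\|^3\le C\int_0^\tau\mathcal E_t\,dt$.

*Proof.* The Riccati equation gives
$$\mathrm{Tr}(UX)=2\,\mathrm{Tr}A+\mathrm{Tr}(WY)-\tfrac d{dt}\log\det X.$$
Since $Q^*X^*U^*=0$, equation (6) gives
$$\tfrac d{dt}\mathrm{Tr}(Q^*\Delta)=\mathrm{Tr}(\Theta\Delta)-\mathrm{Tr}(WY^*\Delta Y^*)-\mathrm{Tr}(Q^*XUX).$$
Combining these with $Y-Y^*+Y^*\Delta Y^*=(Y-Y^*)X(Y-Y^*)$ yields (7). The last claim holds because $\Delta$ is bounded and uniformly Lipschitz. ∎

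### C. The switching function

Both examples have a constant reference solution $(Y,\Lambda,U)=(I,\Lambda_\infty,U_\infty)$ with $\ker\Lambda_\infty=\mathbb Re_1$. Write $\xi=(Y-I,\Lambda-\Lambda_\infty)$. For small $\xi$,
$$\lambda=\min\{v^\top\Lambda v:\ v^\top\Theta^{-1}v=1\}$$
is a simple generalized eigenvalue, and the other generalized eigenvalues are positive. Hence $\lambda$ and a minimizer $v$ are smooth functions of $\xi$. The minimum condition becomes
$$U=uvv^\top,\quad 0\le u\le\alpha,\qquad u=0\ \text{ if }\lambda>0,\qquad u=\alpha\ \text{ if }\lambda<0.\tag{8}$$
In the coordinates of (1), the trace of the control is $u/\alpha$.

**Lemma 3.** Along solutions of (4), (5), (8) near $\xi=0$, the derivative $\dot\lambda$ is a smooth function of $\xi$ that vanishes at $0$. Furthermore,
$$\ddot\lambda=p(\xi)-\beta(\xi)u\quad\text{a.e.},$$
where $p,\beta$ are smooth and $\beta(0)>0$. In particular, $u=p/\beta$ a.e. on $\{\lambda=0\}$.

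*Proof.* We have $\dot\lambda=v^\top\dot\Lambda v$, and (5) does not contain $U$. On differentiating again, $U$ enters only through $\dot Y$. The coefficient of $u$ is $-\beta$, where
$$\beta=2(v^\top Xv)(v^\top X\Theta Xv)-2\lambda\,v^\top Wv.$$
This is positive at $\xi=0$, where $\lambda=0$. ∎

## IV. Optimal Solution in a Four-Dimensional Case

Let $h=13/20$, $\omega=\pi/h$, $\alpha=1$ and $\Pi=\frac12\mathrm{diag}(0,1,1,1)$. Define
$$
A=\begin{pmatrix}-0.1&0.9&0&0\\-0.9&-1.9&1&0\\0&0&-4.5&\omega\\0&0&-\omega&-4.5\end{pmatrix},\qquad W=-A-A^\top,
$$
$$
\Theta=W+A^\top\Pi+\Pi A=\begin{pmatrix}0.2&-0.45&0&0\\-0.45&1.9&-0.5&0\\0&-0.5&4.5&0\\0&0&0&4.5\end{pmatrix}.\tag{9}
$$
The leading principal minors show that $W,\Theta\succ0$. The eigenvalues of $A$ are $-1,-1,-4.5\pm i\omega$. The triple $(I,\Pi,0)$ is a constant reference solution.

For a binary sequence $b=(b_0,b_1,\dots)$, put
$$d_k=2+b_k,\qquad j_0=1,\qquad j_{k+1}=j_k+d_k,\qquad t_k=j_kh.$$
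A *pulse* of a control in (1) is a closed interval of positive length on which the control is continuous, has rank one, and has trace less than $1$. A control *spells the first $K$ bits of $b$* if it has one pulse inside each interval $(t_k-h/10,\,t_k+h/10)$, $0\le k\le K$, and vanishes on the rest of $[0,t_K+h]$. Thus a short gap between pulses encodes $0$ and a long gap encodes $1$.

**Theorem 1.** Consider (1) with $\alpha=1$ and the source given by (3) and (9). There are constants $\kappa,T_0>0$ such that every binary sequence $b$ has an initial covariance $X_0\succ0$ with the following properties.

(i) For every $T\ge T_0$, every optimal control spells the first $\lfloor\kappa T\rfloor$ bits of $b$.

(ii) Some admissible control $U^*$ on $[0,\infty)$ spells all of $b$ and satisfies
$$\liminf_{T\to\infty}\,[J_T(U)-J_T(U^*)]>0$$
for every other admissible control $U$.

In particular, the controls in (i) have more than $2\kappa T$ jump discontinuities. At least $2^{\lfloor\kappa T\rfloor}$ switching patterns occur as $X_0$ varies.

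*Proof.* Sections IV-A to IV-C construct a reference solution that spells $b$. Section IV-D deduces (i) and (ii). ∎

The idea is as follows. The oscillatory mode of $A$ acts as a clock that permits sensing only near multiples of $h$. The size of each pulse is chosen so that the switching function just touches zero at the preceding pulse. The first block of $A$ is designed so that this preceding pulse can lie either two or three ticks earlier.

### A. The interaction kernel

The upper left block of $A$ is $-I$ plus a nilpotent matrix. Hence, for all real $\tau$,
$$\rho(\tau):=e_1^\top e^{A\tau}e_1=e^{-\tau}(1+0.9\tau).$$
Set $g(\tau)=\rho(-\tau)^2-\rho(\tau)^2$, so that $g(0)=0$ and $g'(0)=0.4$. For $\tau\ge0$,
$$|g(\tau)|+|g'(\tau)|+|g''(\tau)|+\|e^{-A\tau}e_1\|^2\le Ce^{3\tau},\qquad\|e^{-A\tau}\|^2\le Ce^{9\tau}.\tag{10}$$
Define $a_d=e^{-9(d-2)h}g(dh)/g(2h)$. Direct evaluation gives
$$g(h)\approx-0.05272,\quad g(2h)\approx0.03936,\quad g(3h)\approx28.007,\quad e^{9h}\approx347.2.$$
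For $d\ge4$ we have $0<g(dh)\le e^{2dh}(0.9dh-1)^2\le326\cdot8^{d-4}$. Therefore
$$a_1<-100,\qquad a_2=1,\qquad2<a_3<2.1,\qquad\sum_{d\ge4}|a_d|<0.1.\tag{11}$$

Let $\zeta$ be an eigenvector of $A$ for $-4.5+i\omega$. If $\zeta_1=0$, the first three rows of the eigenvalue equation force $\zeta=0$. So we can normalize $\zeta_1=1$. For a large parameter $N$, put
$$Z=(\mathrm{Re}\,\zeta)(\mathrm{Re}\,\zeta)^\top+(1+N)(\mathrm{Im}\,\zeta)(\mathrm{Im}\,\zeta)^\top.$$
Then $e_1^\top e^{At}Ze^{A^\top t}e_1=e^{-9t}(1+N\sin^2\omega t)$. Finally, set
$$\varepsilon_t=N^{-6}e^{-9t},\qquad w=N^{-1/3},\qquad I_k=[t_k-w,\,t_k+w].$$
Until Section IV-D, the symbols $O$ and $o$ refer to $N\to\infty$. They, and the constants $C,c$, are uniform in all other variables.

### B. A fixed-point construction

For a scalar function $\nu$, define the normalized masses
$$m_k=g(2h)e^{-18h}\,\varepsilon_{t_k}^{-1}\int_{I_k}\nu_t\,dt.$$
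Let $\mathcal K$ be the set of triples $(\nu,H,G)$ of measurable functions on $[0,\infty)$, with $H,G$ symmetric and $G$ Lipschitz, such that:

- $0\le\nu_t\le6\omega^2N\varepsilon_t$, and $\nu=0$ outside $\bigcup_kI_k$;
- $0.8\le a_{d_{k-1}}m_k\le1.2$ for all $k\ge0$, where $d_{-1}=2$;
- $\|H_t\|,\ \|G_t\|,\ \|\dot G_t\|\le\varepsilon_t^{3/2}$.

For large $N$, this set is nonempty and convex. It is compact and metrizable in the weak* topology of $L^\infty$. By (11), its elements satisfy $1/3\le m_k\le1.2$.

To an element of $\mathcal K$ we associate $U=\nu e_1e_1^\top+H$ and
$$
\begin{aligned}
D_t&=N^{-6}e^{At}Ze^{A^\top t}-\int_t^\infty e^{A(t-s)}(U_s-G_s)e^{A^\top(t-s)}\,ds,\\
E_t&=\int_t^\infty e^{A^\top(s-t)}U_se^{A(s-t)}\,ds.
\end{aligned}
$$
The integrals converge by (10). Put $Y=I+D$ and $Q=\Pi+D+E$. Then
$$\dot D=AD+DA^\top+U-G,\qquad\dot Q=AD+DA^\top-G-EA-A^\top E.\tag{12}$$
Note that $U$ cancels from $\dot Q$. Thus $D,E,\dot D,\dot E$ and $\ddot Q$ are all $O(N\varepsilon_t)$.

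Let $\sigma$ be the least eigenvalue of $Q$, with unit eigenvector $z$. The difference $\sigma-Q_{11}$ is a smooth function of $D+E$ that vanishes to second order at $0$. Since $N^2\varepsilon_t^2=o(\varepsilon_t^{3/2})$, we obtain
$$\sigma_t=\varepsilon_t(1+N\sin^2\omega t)-\int_t^\infty g(s-t)\nu_s\,ds+r_t,\qquad r,\dot r,\ddot r=O(\varepsilon_t^{3/2}).\tag{13}$$
Here $r$ also contains the contributions of $H$ and $G$. Their derivatives are bounded using the cancellation in (12).

By (10) and the mass bounds, the integral in (13) and its first derivative are $O(\varepsilon_t)$. Its second derivative is $0.4\nu_t+O(\varepsilon_t)$. This has two consequences. First, for an integer $j\ge0$ and $|t-jh|\le w$,
$$\sigma_t/\varepsilon_t=1+N\sin^2\omega t-\sum_{k:\,j_k>j}a_{j_k-j}m_k+o(1).\tag{14}$$
Second, the function
$$\varphi_k(t)=\sigma_t+0.4\int_t^{t_k+w}(s-t)\nu_s\,ds,\qquad t\in I_k,$$
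satisfies
$$\ddot\varphi_k=\ddot\sigma+0.4\nu=(2\omega^2+o(1))N\varepsilon_t,\qquad\dot\varphi_k(t_k)=O(\varepsilon_{t_k}).\tag{15}$$
So $\varphi_k$ has a unique minimizer $\theta_k^+=t_k+O(1/N)$, and $\min\varphi_k=\sigma_{t_k}+o(\varepsilon_{t_k})$.

We now define a map $(\nu,H,G)\mapsto(\tilde\nu,\tilde H,\tilde G)$. The new masses are
$$\tilde m_0=1,\qquad\tilde m_{k+1}=m_{k+1}+\frac{\min\varphi_k}{a_{d_k}\varepsilon_{t_k}}.$$
Since $j_i-j_k\ge4$ for $i\ge k+2$, equations (11) and (14) give
$$|a_{d_k}\tilde m_{k+1}-1|\le\sum_{i\ge k+2}|a_{j_i-j_k}|m_i+o(1)\le0.12+o(1).$$
Let $\tilde\nu=2.5\,\ddot\varphi_k$ on $[\theta_k^-,\theta_k^+]$, where $\theta_k^-$ is chosen to give the mass $\tilde m_k$, and let $\tilde\nu=0$ elsewhere. By (15), $\theta_k^+-\theta_k^-=O(1/N)$, so these intervals lie inside $I_k$. Also $\tilde\nu\le(5\omega^2+o(1))N\varepsilon_t$. Finally, put
$$\tilde H=\tilde\nu\,(Yzz^\top Y-e_1e_1^\top),\qquad\tilde G=DWD.$$
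These functions and the derivative of $\tilde G$ are $O(N^2\varepsilon_t^2)$. Hence the map sends $\mathcal K$ into itself for large $N$.

The map is also continuous. Under weak* convergence in $\mathcal K$, the functions $D,E,G$ converge locally uniformly. By (12), so does $\dot Q$, and hence each $\varphi_k$ converges in $C^1(I_k)$. The points $\theta_k^\pm$ are determined by
$$\dot\varphi_k(\theta_k^+)=0,\qquad\dot\varphi_k(\theta_k^-)=-0.4\int_{I_k}\tilde\nu,$$
so they converge by (15). The bounded functions $\ddot\varphi_k$ converge weak*. It follows that $\tilde\nu,\tilde H,\tilde G$ converge weak*.

The Schauder–Tychonoff theorem now gives a fixed point.

### C. Switching behavior of the fixed point

We show that $\sigma\ge0$ and $\sigma\nu=0$ at a fixed point. There are three cases.

*Case A ($t\in I_k$).* Since $\tilde m_{k+1}=m_{k+1}$, we have $\min\varphi_k=0$. To the right of $\theta_k^+$ the functions $\sigma$ and $\varphi_k$ agree, so $\sigma=\dot\sigma=0$ at $\theta_k^+$. By (15), $\ddot\sigma=0$ on $[\theta_k^-,\theta_k^+]$ and $\ddot\sigma>0$ on the rest of $I_k$. Thus $\sigma$ vanishes on $[\theta_k^-,\theta_k^+]$ and is positive elsewhere in $I_k$.

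*Case B ($t$ is at distance at least $w$ from $h\mathbb Z$).* Here $N\sin^2\omega t\ge cN^{1/3}$, so (13) gives $\sigma_t\ge\varepsilon_t$.

*Case C ($|t-jh|\le w$, where $j$ is not one of the $j_k$).* Let $j_k$ be the first index after $j$.

- If $j_k=j+1$, the sum in (14) is at most $-100/3+2.1\cdot1.2+0.12<0$.
- Otherwise $j_k=j+2$ and $d_{k-1}=3$. Then $m_k\le0.6$, and the sum is at most $0.6+0.12$.

In both situations $\sigma_t\ge0.2\,\varepsilon_t$.

Consequently $Q\succeq0$. At the fixed point, $U=\nu Yzz^\top Y\succeq0$, and this control is admissible for large $N$. With $X=Y^{-1}$ we have $QXU=\nu\sigma zz^\top Y=0$. Substituting $G=DWD$, $W=-A-A^\top$ and (9) into (12) gives exactly (4) and (6). So $(Y,XQX)$ is a reference solution. We mark it with stars and take $X_0=X_0^*$.

We record two bounds on it:
$$\lambda(\xi_t^*)\ge c\varepsilon_t\ \text{ outside }\textstyle\bigcup_k\operatorname{int}I_k,\qquad p(\xi_t^*)\ge c\varepsilon_t\ \text{ on }\bigcup_kI_k.\tag{16}$$
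The first follows from Cases B and C. For the second, Lemma 3 and (15) give $p=\beta u\ge cN\varepsilon_t$ on $[\theta_k^-,\theta_k^+]$. Since $\dot\xi^*=O(N\varepsilon_t)$, the value of $p$ varies by only $o(N\varepsilon_t)$ across $I_k$.

Also $p(0)=0$, because $U_\infty=0$. Hence $p<\beta\alpha$ near $\xi=0$. The intervals $[\theta_k^-,\theta_k^+]$ are therefore pulses, and $U^*$ spells $b$. We now fix a sufficiently large $N$, which does not depend on $b$.

### D. Optimality

Let $U$ be any admissible control starting from $X_0^*$. Concavity of $\log\det$ gives
$$\Psi_T\ge-\mathrm{Tr}\big((Y_T^*-Q_T^*)\Delta_T\big),\qquad\text{where}\quad Y^*-Q^*=I-\Pi-E\succ0.$$
The trajectory $X$ is dominated by the one with $U=0$. That trajectory and $X^*$ are both $I+O(e^{-T})$ at time $T$. Thus $\Delta_T\preceq Ce^{-T}I$, and (7) yields
$$J_T(U)-J_T(U^*)\ge\int_0^T\mathcal E_t\,dt-Ce^{-T}.\tag{17}$$
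If $U\ne U^*$, then $X\ne X^*$ by (4). This proves (ii).

Now let $U$ be optimal on $[0,T]$. Then (17) gives $\int_0^T\mathcal E\le Ce^{-T}$. By Lemmas 2 and 1(ii), there is $c_1>0$ such that
$$\|\xi_t-\xi_t^*\|\le Ce^{-c_1T},\qquad0\le t\le T/2.\tag{18}$$
Take $\kappa=\min(c_1,1)/20$ and $K=\lfloor\kappa T\rfloor$. Since $t_K+h\le2\kappa T+2$, the right side of (18) is $o(\varepsilon_t)$ as $T\to\infty$, uniformly on $[0,t_K+h]$. For large $T$, the bounds (16) therefore hold on this interval with $\xi$ in place of $\xi^*$. In particular, $U=0$ there outside the windows $I_k$.

Fix $k\le K$. On $I_k$ we have $0<p<\beta\alpha$, and $\lambda>0$ at both ends. By (8) and Lemma 3, $\lambda$ is strictly convex where it is positive and strictly concave where it is negative. It can therefore make no excursion between two zeros. So $\lambda\ge0$ on $I_k$, and its zero set there is empty or a closed interval.

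This interval has positive length. Indeed, (4) and (18) give $\int_{I_k}(U-U^*)=o(\varepsilon_{t_k})$, whereas $\|\int_{I_k}U^*\|\ge c\varepsilon_{t_k}$. On the interval, $u=p/\beta$ is continuous and lies in $(0,\alpha)$. On the rest of $I_k$, $u=0$. This proves (i).

**Remark 1.** The pulse heights decay like $e^{-9t}$, and $\alpha=1$ is a threshold in the sense that $\Lambda_\infty\succeq0$ is singular. Each finite pattern is nevertheless robust. For fixed $T$, the cost and the solution of (4)–(5) depend continuously on the data, uniformly in the control. So (18), and with it the pattern in (i), survives sufficiently small changes of $(A,B,\alpha,X_0)$.

## V. Optimal Solution in a Planar Case

The switches counted in [1] include transitions between the full gain and an intermediate gain. We show that the number of these is unbounded already for $n=2$.

**Theorem 2.** There are a Hurwitz matrix $A\in\mathbb R^{2\times2}$, a nonsingular $B$, a weight $\alpha>0$, a covariance $X_0\succ0$ and constants $\kappa,L,T_0>0$ with the following property. Let $T\ge T_0$, and let $U$ be optimal for (1). Then every interval of length $L$ in $[0,\kappa T]$ contains a set of positive measure on which $\mathrm{Tr}\,U=1$ and a set of positive measure on which $\mathrm{Tr}\,U<1$.

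*Proof.* Section V-A gives the source, Section V-B gives the initial covariance, and Section V-C establishes the alternation. ∎

### A. The stationary point and its linearization

For a large $\gamma$, and then a small $\delta>0$, take
$$A=\begin{pmatrix}\gamma\delta^3-\frac12&1\\-1&-\delta^2\end{pmatrix},\quad W=\begin{pmatrix}1&0\\0&2\delta^2\end{pmatrix},\quad\Theta=\begin{pmatrix}1&-\delta\\-\delta&2\delta^2(1-\delta)\end{pmatrix}.$$
Then $A+A^\top\prec0$ and $\Theta\succ0$. Substitution shows that
$$Y=I,\qquad\Lambda_\infty=\delta e_2e_2^\top,\qquad U_\infty=2\gamma\delta^3e_1e_1^\top$$
is a reference solution. Put $R=\Theta^{-1}$ and $\alpha=\mathrm{Tr}(RU_\infty)$, so that the stationary gain exactly meets the constraint. Write $\xi=(D,M)$, and let $s=\alpha-u\ge0$ be the slack.

Let $r=R_{12}/R_{11}=1/(2\delta(1-\delta))$. To first order, the equation $\Lambda v=\lambda Rv$ gives $\lambda=M_{11}/R_{11}$ and $v_2/v_1=(rM_{11}-M_{12})/\delta$. The linearization of (4), (5), (8), with input $s$, output $\lambda$ and $F=A+W$, is therefore
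$$
\begin{aligned}
\dot D&=2\gamma\delta^2(rM_{11}-M_{12})\begin{pmatrix}-2r&1\\1&0\end{pmatrix}-\frac s{R_{11}}e_1e_1^\top-DF-F^\top D,\\
\dot M&=-D\Theta-\Theta D+FM+MF^\top+WD\Lambda_\infty+\Lambda_\infty DW.
\end{aligned}\tag{19}
$$

**Lemma 4.** The parameters can be chosen so that (19) has the following properties.

(i) Each open half-plane contains one real eigenvalue and one nonreal conjugate pair. In each, the real eigenvalue is strictly farther from the imaginary axis.

(ii) The system is observable from $\lambda$, and the eigenvector of the negative real eigenvalue has $D_{12}\ne0$.

(iii) The zero dynamics, defined by $\lambda\equiv0$, have no real eigenvalue.

*Proof.* As $\delta\to0$ we have $R_{11}\to2$, and the coefficients of (19) converge. With $\mu=-\gamma M_{11}-s/2$, the limit is
$$
\begin{aligned}
\dot D_{11}&=\mu-D_{11}+2D_{12},&\dot M_{11}&=-2D_{11}+M_{11}+2M_{12},\\
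\dot D_{12}&=-D_{11}-\tfrac12D_{12}+D_{22},&\dot M_{12}&=-D_{12}-M_{11}+\tfrac12M_{12}+M_{22},\\
\dot D_{22}&=-2D_{12},&\dot M_{22}&=-2M_{12}.
\end{aligned}
$$
In the Laplace variable $z$, elimination gives
$$D_{12}=\frac{-z\,\mu}{(z+\frac12)(z^2+z+4)},\qquad M_{11}=\frac{2q_1(z^2)}{q_2(z^2)}\,\mu=\frac{-q_1(z^2)}{q_2(z^2)+2\gamma q_1(z^2)}\,s,$$
where
$$q_1(y)=y^2+\tfrac{11}4y+4,\qquad q_2(y)=(\tfrac14-y)(y^2+7y+16).$$
The roots of $q_1$ are nonreal, and $q_1,q_2$ are coprime. So this six-dimensional system is minimal and satisfies (iii).

For large $\gamma$, the cubic $q_2+2\gamma q_1$ has one large positive root and two roots near those of $q_1$. This gives (i). On an eigenvector, $\mu=-\gamma M_{11}\ne0$ by observability, so the formula for $D_{12}$ gives (ii).

The relative degree is two both in the limit and for $\delta>0$. Hence all three properties persist for small $\delta>0$. ∎

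Fix such $\gamma$ and $\delta$. By Lemma 4(i), there is a quadratic form $V(\xi)$ such that, along the nonlinear system near $\xi=0$,
$$\dot V\ge\|\xi\|^2\quad\text{whenever }s=0.\tag{20}$$
On an interval where $\lambda\le0$, Lemma 3 shows that $s$ equals $0$ or $\alpha-p/\beta$ almost everywhere. The latter function vanishes at $\xi=0$. On such an interval, therefore,
$$\|\dot\xi\|\le C\|\xi\|.\tag{21}$$

**Lemma 5.** There are $\ell,\eta>0$ such that every solution of (4), (5), (8) with $0<\|\xi\|\le\eta$ and $\lambda\le0$ on $[t,t+\ell]$ satisfies the following.

(a) The function $\lambda$ is not identically zero on $[t,t+\ell]$.

(b) If $s=0$ a.e., and either $\lambda(\xi_t)=0$ or $|D_{12}(t)|\le\eta\|\xi_t\|$, then $V(\xi_{t+\ell})>0$.

(c) If $s=0$ a.e. and $\lambda(\xi_{t+\ell})=0$, then $V(\xi_t)<0$.

*Proof.* Otherwise one statement fails along a sequence with $\ell\to\infty$ and $\eta\to0$. Divide the solutions by $\|\xi_t\|$ in (a) and (b), and by $\|\xi_{t+\ell}\|$ in (c). By (21), a subsequence converges to a nonzero solution of (19) on a half-line.

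For (a), the limit has $\lambda\equiv0$ and $s\ge0$. Observability gives $s\not\equiv0$. By Lemma 4(iii), $s$ is an exponential polynomial without real exponents, so it takes negative values. This is a contradiction.

For (b), the limit has $s=0$, $\lambda\le0$ and $V\le0$ on $[0,\infty)$. By (20) it is square integrable, so it lies in the stable subspace. The oscillatory stable mode is observable and decays more slowly than the real one. Since $\lambda\le0$, that mode is absent. The limit thus lies along the real eigenvector, where $\lambda\ne0$ and $D_{12}\ne0$. This contradicts its initial condition.

Statement (c) follows in the same way in reversed time. ∎

### B. Localization of optimal solutions

Take $Y_0=I+\varepsilon e_2e_2^\top$ with $\varepsilon>0$ small, and let $U$ be optimal. In this subsection the constants do not depend on $\varepsilon$. We apply Lemma 2 with the constant reference solution.

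Let $\bar X$ be the trajectory of the control $U_\infty$ from $X_0$. By Lemma 1(i), $\|\bar X_t-I\|\le C\varepsilon e^{-ct}$. Since $\mathrm{Tr}(\Lambda_\infty\bar XU_\infty\bar X)$ is a multiple of $\bar X_{12}^2$, its integrand in (7) satisfies $\int_0^\infty\bar{\mathcal E}\le C\varepsilon^2$.

Comparing $U$ with this control gives $\int_0^T\mathcal E\le C$, because $\Psi$ is bounded. Hence $\|X_\tau-I\|\le CT^{-1/2}$ for some $\tau\in[T/2,T]$.

Next compare $U$ with the control that equals $U_\infty$ before $\tau$ and $U$ afterwards. By Lemma 1(i), the two costs after $\tau$ differ by $O(T^{-1/2})$. Applying (7) to both controls on $[0,\tau]$ gives
$$\int_0^\tau\mathcal E_t\,dt\le C\varepsilon^2+CT^{-1/2}.$$
By Lemmas 2 and 1(ii), for $T\ge T_0(\varepsilon)$,
$$\|\xi_t\|\le C\varepsilon^{2/3}\quad\text{on }[0,T/4].\tag{22}$$

Where $\lambda>0$, we have $\ddot\lambda=p\ge c$, since $p(0)=\beta(0)\alpha>0$. But $\dot\lambda=O(\varepsilon^{2/3})$ by (22). Each component of $\{\lambda>0\}$ in $[0,T/4]$ thus has length $O(\varepsilon^{2/3})$. By convexity, it must reach $0$ or $T/4$. So $\lambda\le0$ on $[\tau_0,T/5]$ for some $\tau_0=O(\varepsilon^{2/3})$.

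Since $v_2=O(\|\xi\|)$, equation (4) gives $\dot D_{12},\dot D_{22}=O(\|\xi\|)$ for any $u$. Therefore
$$D_{12}(\tau_0)=O(\varepsilon^{4/3}),\qquad D_{22}(\tau_0)=\varepsilon+O(\varepsilon^{4/3}).$$
Fix $\varepsilon$ so small that $\|\xi\|\le\eta$ in (22), $\tau_0\le1$, $\|\xi_{\tau_0}\|\ge\varepsilon/2$ and $|D_{12}(\tau_0)|\le\eta\|\xi_{\tau_0}\|$. By (21),
$$\|\xi_t\|\ge\tfrac\varepsilon2e^{-Ct}\quad\text{on }[\tau_0,T/5].\tag{23}$$

### C. Counting the switches

Let $\Sigma$ be the essential support of $s$ in $[\tau_0,T/5]$, and put $\tau_1=\max(\Sigma\cup\{\tau_0\})$. By (8), $\lambda=0$ on $\Sigma$.

Consider a component of $[\tau_0,\tau_1]\setminus\Sigma$ with endpoints $t'<t''$. If $t''-t'\ge2\ell$, Lemma 5 gives $V(\xi_{t'+\ell})>0>V(\xi_{t''-\ell})$, contradicting (20). So every interval of length $3\ell$ in $[\tau_0,\tau_1]$ contains a set of positive measure on which $u<\alpha$. By Lemma 5(a), it also contains an open set on which $\lambda<0$, and there $u=\alpha$.

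It remains to show that $\tau_1\ge cT-C$. This is clear if $\tau_1\ge T/5-\ell-1$. Otherwise, Lemma 5(b) gives $V(\xi_{\tau_1+\ell})>0$. By (20) and (23), $V\ge ce^{-C\tau_1}$ one time unit later. From then until $T/5$ we have $\dot V\ge cV$, while $V$ stays bounded. Hence $c(T/5-\tau_1)\le C\tau_1+C$, as required. Theorem 2 follows with $L=3\ell+1$.

**Remark 2.** Both theorems also hold if $\mathrm{Tr}\,U\le1$ is replaced by the constraint $U\preceq I$ of the type used in [2]. Lemmas 1 and 2 need only bounded positive semidefinite controls, and the comparison controls remain admissible. Near the stationary points $\Lambda$ has at most one nonpositive eigenvalue, so (8) is unchanged.

## VI. Conclusion and Future Work

The two-switch theorem of [1] has no horizon-independent analogue for general stable vector sources. With a suitably tuned weight, the number of switches grows at least linearly in dimension two. In dimension four, the initial covariance alone can write any binary sequence into the optimal on/off schedule. It remains open whether arbitrary on/off sequences occur in dimension two or three, and whether an optimal gain can switch infinitely often on a finite horizon.
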